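\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Quantum Sample Complexity\\ at Every Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
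Arunachalam and de Wolf proved that learning a concept class of VC dimension~$d$
with error $\eps<1/20$ and failure probability $\delta$ takes
$$
\Theta\Big(\frac{d+\log(1/\delta)}{\eps}\Big)
$$
examples in the PAC model, whether the examples are classical or quantum.
We extend their lower bound to all nontrivial error rates $\eps\in(0,1/2)$.
With $\gamma=1-2\eps$, every quantum PAC learner needs
$$
\Omega\Big(\frac{\gamma^2d+\log(1/\delta)}{\eps}+d^{1/3}\log^{2/3}(1/\delta)\Big)
$$
examples. In the agnostic model the denominator becomes $\eps^2$. Both bounds are
optimal for all $d\geq2$, all $\eps$, and all $\delta\leq1/4$: we give a matching
learner for the class of all functions on $d$ points. Hence the equivalence of
quantum and classical examples fails as $\eps$ approaches $1/2$. In distribution-free
PAC learning, quantum examples can save a factor of order $1/\gamma$, and the gap
can be quadratic.

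We then bound the gap for \emph{every} concept class, at constant confidence, by
simulating the quantum learner. If the classical learner may also draw unlabeled
examples, then both the factor $1/\gamma$ and the quadratic gap in the number of
labeled examples are the largest possible, up to one logarithmic factor. Without
unlabeled examples we show that the factor is
$O(\gamma^{-3/2}\sqrt{\log(2/\gamma)})$.
\end{abstract}

\section{Introduction}

\subsection{Sample complexity and VC dimension}

In Valiant's PAC model~\cite{Val84}, a learner sees examples $(x,c(x))$, where $c$
is an unknown member of a known class $\C$ and $x$ is drawn from an unknown
distribution~$D$. With probability $1-\delta$ it has to find a hypothesis whose
error under $D$ is at most $\eps$. Bshouty and Jackson~\cite{BJ99} replaced the
random examples by \emph{quantum examples}
$$
\sum_x\sqrt{D(x)}\,\ket{x,c(x)}.
$$
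Measuring such a state gives a random example, so the question is how many examples
the superposition can save.

\subsubsection{Small error}

Let $d$ be the VC dimension of $\C$ and let $L=\ln(1/\delta)$. For small $\eps$, the
classical sample complexity is
\begin{equation}\label{eq:old}
\Theta\Big(\frac{d+L}{\eps}\Big)\ \text{ in the PAC model},\qquad
\Theta\Big(\frac{d+L}{\eps^2}\Big)\ \text{ in the agnostic model},
\end{equation}
where the latter model allows arbitrary labels~\cite{EHKV89,Han16,Tal94}.
Arunachalam and de Wolf~\cite{AdW18} proved the same lower bounds for quantum
examples, for $\eps<1/20$ and $\eps<1/10$ respectively. In that range, quantum
examples save at most a constant factor for every class.

\subsubsection{Error close to $1/2$}

Random guessing has error $1/2$, so learning remains a nontrivial task for all
$\eps<1/2$. We write
$$
\gamma=1-2\eps
$$
for the correlation that the hypothesis must have with the target. Small $\gamma$ is
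the regime of \emph{weak learning}~\cite{Sch90}. Here Eq.~(\ref{eq:old}) is no longer
correct, and the VC dimension no longer determines the sample complexity. Goldman,
Kearns and Schapire~\cite{GKS95} showed that classical weak learners need
$\Omega(\sqrt d)$ examples, and that some classes can be weakly learned from far
fewer than $d$. For quantum examples we therefore have two questions. What is the
best lower bound in terms of $d$? And how far apart can quantum and classical sample
complexity be for one and the same class?

\subsection{Our results}

We answer the first question up to constant factors
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). For every class with $d\geq2$, every
$\eps\in(0,1/2)$ and every $\delta\leq1/4$, a quantum learner needs
\begin{equation}\label{eq:new}
\Omega\Big(\frac{\gamma^2d+L}{\eps}+d^{1/3}L^{2/3}\Big)\ \text{ (PAC)},\qquad
\Omega\Big(\frac{\gamma^2d+L}{\eps^2}+d^{1/3}L^{2/3}\Big)\ \text{ (agnostic)}
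\end{equation}
examples. Both bounds are attained by the class $\F_d$ of all functions on $d$ points.
Since $d^{1/3}L^{2/3}\leq d+L$, they reduce to those of~\cite{AdW18} when $\gamma$ is
bounded away from~$0$.

A classical learner for $\F_d$ needs $\gamma d$ examples. For constant $\delta$ and
$\gamma\geq d^{-1/3}$ this is more than Eq.~(\ref{eq:new}) by a factor of order
$1/\gamma$. At $\gamma=d^{-1/3}$ we get a quadratic separation,
$$
O(d^{1/3})\text{ quantum examples}\quad\text{versus}\quad
d^{2/3}\text{ classical examples},
$$
in the ordinary distribution-free model.

For the second question, fix $\delta=1/4$. Suppose an arbitrary class can be PAC
learned from $T$ quantum examples, and let $g=1+\min\{1/\gamma,T\}$.
Eq.~(\ref{eq:new}) implies that $O(Tg^2)$ classical examples suffice. We show
(Theorem~\ref{thm:sim}) that the same error can be reached classically from
\begin{equation}\label{eq:sim}
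O(Tg\log g)
\end{equation}
labeled examples, together with some unlabeled ones. In particular $O(T^2\log(2T))$
labels always suffice. The class $\F_d$ shows that Eq.~(\ref{eq:sim}) is optimal up to
the logarithm. Without unlabeled examples we prove the bound
$O(Tg^{3/2}\sqrt{\log g})$, and we do not know whether the exponent $3/2$ is optimal.

The proofs use two arguments, which we now outline.

\subsubsection{A product-state argument}

A Poisson number of quantum examples is the same as a product of coherent states, one
for each labeled point, with an unknown common phase. In a product state, each of $d$
equally likely points reveals its label with bias $O(\sqrt{T/d})$, and these biases
multiply. This gives the term $\gamma^2d$. One further point of weight about $L/T$ is
mislabeled with probability greater than $\delta$. The other points have to make up
for that loss, so $\sqrt{T/d}=\Omega(L/T)$. This gives the term $d^{1/3}L^{2/3}$.

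The matching learner has to find the common phase without knowing $D$. It tries to
read the phase from the uniform superposition. If the signal there is strong, it
estimates each label with a bias proportional to the \emph{amplitude} of the point.
If the signal is weak, then much of $D$ sits on few points, and memorizing classical
examples gives the same advantage.

\subsubsection{A simulation argument}

A distribution-free learner must also succeed on a random subsample of about
$T/\gamma^2$ points. We show that its hypothesis then remains good for $D$. A classical
learner cannot afford the labels of that many points. However, the state averaged over
all subsamples is a product of \emph{mixed} states. We construct an unbiased estimator
of this state from a number of examples equal to roughly a $\gamma$ fraction of the
subsample size. The estimator is not positive semidefinite, but its value on every
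bounded observable has bounded moments (Theorem~\ref{thm:moments}). This suffices to
recover a hypothesis. The construction requires that $D$ has no heavy points, and
removing these is the only use of unlabeled examples.

\subsection{Related work}

Bab Hadiashar, Nayak and Sinha~\cite{HNS24} gave an information-theoretic proof of the
bounds of~\cite{AdW18}, again for small error. Salmon, Strelchuk and Gur~\cite{SSG24}
obtained a nearly quadratic speedup in $1/\eps$ from access to the state-preparation
unitary and its inverse. Isogai, Yoshida and Murao~\cite{IYM26} showed that the inverse
is necessary for this. Our learners only receive copies of the example state.

The closest earlier work is by Oliveira~\cite{Oli26}, following~\cite{AGG21}. He showed
that under the \emph{uniform} distribution, $T$ quantum examples give correlation
$\Omega(\sqrt{T/d})$ for $\F_d$ with failure probability $O(1/T)$, by a time-efficient
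algorithm. The use of the uniform superposition as a phase reference appears there, as
does the simple classical lower bound in Corollary~\ref{cor:sep}. The same square root
occurs for membership queries in work of van Dam~\cite{Dam98}. Our upper bound differs
in holding for every unknown distribution, with arbitrary labels and optimal
confidence. This changes the answer: under the uniform distribution $O(1)$ quantum
examples suffice to beat error $1/2$, whereas we show that $\Theta(d^{1/3})$ are needed
in general.

Several of our tools are borrowed. The passage to coherent states is standard
(see, e.g.,~\cite{AL14}), and so is the derivation of tail bounds from bounds on
products~\cite{PS97}. The term $d^{1/3}L^{2/3}$ is the quantum analogue of the
$\sqrt d$ bound of~\cite{GKS95}, who also used memorization for weak learning.
Lemma~\ref{lem:subsample} is a stability argument in the sense of~\cite{BE02}.
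Estimating acceptance probabilities from randomly sampled inputs goes back
to~\cite{AA18,BGGS21}. The last step of Theorem~\ref{thm:moments} adapts the replacement
method of Keevash, Lifshitz, Long and Minzer~\cite{KLLM24}. Claim~\ref{claim:boost} is
Schapire's boosting step~\cite{Sch90}.

\subsection{Organization}

Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:vc} proves
Eq.~(\ref{eq:new}), its optimality, and the separation. Section~\ref{sec:sim} gives the
two simulations. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The domain $X$ is finite and labels are $\pm1$. For a target $c$, a distribution $D$ on
$X$, and $h:X\to\mathbb{R}$, let
$$
\cor_D(h)=\sum_xD(x)c(x)h(x).
$$
A hypothesis is a $\pm1$-valued function. It has error at most $\eps$ exactly when
$\cor_D(h)\geq\gamma$. We write $\Poi(\mu)$ for the Poisson distribution with mean
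$\mu$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_F$. Entropies are in nats. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are
absolute.

\subsection{Learning models}

For a distribution $P$ on $X\times\{\pm1\}$, let
$\ket{\psi_P}=\sum_{x,y}\sqrt{P(x,y)}\ket{x,y}$. A quantum learner with $T$ examples
is a measurement on $\ket{\psi_P}^{\otimes T}$ whose outcomes are hypotheses. A
classical learner gets independent samples from $P$ instead.

An \emph{$(\eps,\delta)$-PAC learner} for $\C$ outputs $h$ with $\cor_D(h)\geq\gamma$
with probability at least $1-\delta$, whenever $P$ is the law of $(x,c(x))$ for some
$c\in\C$ and $x\sim D$. An \emph{$(\eps,\delta)$-agnostic learner} outputs, for every
$P$ and with probability at least $1-\delta$, an $h\in\C$ with
$\err_P(h)\leq\opt_P+\eps$. Here $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\neq y]$ and
$\opt_P=\min_{c\in\C}\err_P(c)$. Every agnostic learner is a PAC learner. The VC
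dimension is the largest size of a set on which $\C$ realizes all labelings.

Some of our classical algorithms draw a Poisson number of examples or use rejection
sampling. We stop them at a large constant multiple of the expected number of examples,
which costs an arbitrarily small constant in success probability.

\subsection{Coherent states}

A \emph{mode} is a system with orthonormal basis $\ket0,\ket1,\ldots$, called the number
basis. For $z\in\mathbb{C}$ let
$\ket{\coh(z)}=e^{-|z|^2/2}\sum_jz^j\ket j/\sqrt{j!}$. For real $u,v$, the inner product
of $\ket{\coh(u)}$ and $\ket{\coh(v)}$ is $e^{-(u-v)^2/2}$.

Take one mode for each pair $(x,y)$. Identify the number states with total count $t$ with
the usual orthonormal basis of the symmetric subspace of $t$ example registers. The
multinomial theorem then gives
\begin{equation}\label{eq:coh}
\ket{\Psi_{z,P}}:=\bigotimes_{x,y}\ket{\coh(z\sqrt{P(x,y)})}
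=e^{-|z|^2/2}\sum_{t\geq0}\frac{z^t}{\sqrt{t!}}\ket{\psi_P}^{\otimes t}.
\end{equation}
So measuring the total count of $\ket{\Psi_{z,P}}$ leaves $\Poi(|z|^2)$ quantum
examples. Conversely, $\Poi(T)$ quantum examples form the state $\ket{\Psi_{z,P}}$ with
$z=e^{i\varphi}\sqrt T$ for a uniformly random, unknown $\varphi$.

The \emph{heterodyne} measurement of a mode is the POVM
$\pi^{-1}\ket{\coh(v)}\bra{\coh(v)}\,d^2v$. On $\ket{\coh(z)}$ it returns $z+\zeta$, where
$\zeta$ is a standard complex Gaussian. Thus $\mathrm{Re}\,\zeta$ has variance $1/2$, and
$\Pr[|\zeta|>R]=e^{-R^2}$.

\subsection{Known results and required claims}

\begin{theorem}[\cite{Han16,Tal94,AdW18}]\label{thm:known}
Let $\C$ have VC dimension $d\geq2$, and let $\delta\leq1/4$. For all $\eps\in(0,1/2)$,
$O((d+L)/\eps)$ classical examples suffice for PAC learning and $O((d+L)/\eps^2)$ suffice
for agnostic learning. For $\eps<1/20$, quantum learners need $\Omega((d+L)/\eps)$ and
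$\Omega((d+L)/\eps^2)$ examples, respectively.\footnote{The $d$-dependent lower bounds
are stated in~\cite{AdW18} for sufficiently large $d$. For bounded $d$ they follow from
the $L$-dependent ones, which are proved there for all nontrivial classes.}
\end{theorem}

\begin{fact}[Helstrom]\label{fact:helstrom}
If pure states $\sigma,\sigma'$ have inner product of modulus $f$, then
$\frac12\|\sigma-\sigma'\|_1=\sqrt{1-f^2}$. Under the uniform prior, every measurement
that tries to distinguish them errs with probability at least
$\frac12(1-\sqrt{1-f^2})$.
\end{fact}

\begin{fact}[Bonami; see {\cite[Chapter~9]{OD14}}]\label{fact:bonami}
For independent uniform signs $\eta_x$, reals $a_S$, and $r\geq2$,
$$
\Ex\Big|\sum_Sa_S\prod_{x\in S}\eta_x\Big|^r\leq\Big(\sum_S(r-1)^{|S|}a_S^2\Big)^{r/2}.
$$
\end{fact}

By Hoeffding's inequality, given $M$ hypotheses, $O((1+\log M)/\theta^2)$ fresh examples
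suffice to select one whose correlation is within $\theta$ of the best, with probability
$0.99$. We call this \emph{validation}.

\begin{claim}[Memorization]\label{claim:mem}
Suppose $n\geq100/\beta$ and $\sum_xD(x)\min\{1,nD(x)\}\geq8\beta$. From $\Poi(n)$
classical examples one can form two hypotheses such that, with probability $0.99$, one of
them has correlation at least $2\beta$.
\end{claim}

\begin{proof}
Let $V$ be the $D$-weight of the points seen. Each point is seen independently with
probability $1-e^{-nD(x)}$. Hence $\Ex V\geq4\beta$ and
$\mathrm{Var}\,V\leq\sum_xD(x)^2e^{-nD(x)}\leq\Ex V/n$. By Chebyshev's inequality,
$V\geq2\beta$ with probability $0.99$. Label the seen points correctly, and the others
either all $+1$ or all $-1$. These two hypotheses have average correlation $V$.
\end{proof}

\begin{claim}[Amplification]\label{claim:boost}
For every constant $\kappa\in(0,1)$ there is a constant $K$ such that the following holds
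for $\beta\leq1/20$. Suppose a classical algorithm with $n$ examples achieves
$\cor_{D'}(h)\geq\kappa\beta$ with probability at least $\kappa$, under every
distribution $D'\leq KD$. Then $O(n+1/\beta^2)$ examples from $D$ suffice to achieve
$\cor_D(h)\geq4\beta$ with probability $0.99$.
\end{claim}

\begin{proof}
We turn an algorithm that achieves correlation $\theta\leq1/4$ with constant probability
into one that achieves $5\theta/4$ with constant probability. Run it under $D$ to get
$h_1$, and suppose $a=\cor_D(h_1)\geq\theta$. If $a\geq1/2$, then $h_1$ is good enough.

Otherwise, let $D_2(x)=D(x)(1-a\,c(x)h_1(x))/(1-a^2)\leq2D(x)$. To sample from $D_2$, toss
a fair coin and wait for an example on which $h_1$ is right or wrong, as the coin
dictates. Suppose the run under $D_2$ gives $h_2$ with $\cor_{D_2}(h_2)\geq\theta$. With
$\mu=\Pr_D[h_1\neq h_2]$, this says
$$
\cor_D(h_2)\geq\theta(1-a^2)+a(1-2\mu)\geq\tfrac34\theta+a(1-2\mu).
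$$
If $\mu\leq1/4$, then $h_2$ is good enough. Otherwise let $D_3\leq4D$ be $D$ conditioned on
$h_1\neq h_2$, and suppose the run under $D_3$ gives $h_3$ with
$\cor_{D_3}(h_3)\geq\theta$. The majority of $h_1,h_2,h_3$ then has correlation at least
$$
\tfrac12\big(a+\cor_D(h_2)\big)+\mu\theta\geq a(1-\mu)+\tfrac38\theta+\mu\theta
\geq\tfrac{11}8\theta.
$$
Output $h_1$, $h_2$ or the majority at random. Each example from $D_2$ or $D_3$ that is
needed costs at most $4$ examples from $D$ in expectation.

A constant number $j$ of such steps reaches correlation $5\beta$ with constant
probability, and uses only distributions bounded by $4^jD$. Repeat a constant number of
times and validate.
\end{proof}

\section{Optimal bounds in terms of VC dimension}\label{sec:vc}

\subsection{Lower bound for quantum PAC and agnostic learning}

\begin{theorem}\label{thm:lower}
Let $\C$ have VC dimension $d\geq2$. For all $\eps\in(0,1/2)$ and $\delta\in(0,1/4]$,
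every $(\eps,\delta)$-PAC quantum learner for $\C$ uses
$\Omega\big((\gamma^2d+L)/\eps+d^{1/3}L^{2/3}\big)$ examples, and every
$(\eps,\delta)$-agnostic quantum learner uses
$\Omega\big((\gamma^2d+L)/\eps^2+d^{1/3}L^{2/3}\big)$ examples.
\end{theorem}

\begin{proof}
For $\eps<1/20$ this is Theorem~\ref{thm:known}. For larger $\eps$ it suffices to show that
a PAC learner needs $T=\Omega(\gamma^2d+L+d^{1/3}L^{2/3})$ examples. Clearly $T\geq1$.

Let $k=d-1$, and let $x_0,\ldots,x_k$ be points on which $\C$ realizes all labelings. Choose
their labels $a_0,\ldots,a_k$ uniformly at random. Let $p=3\delta/2$, and define
$w\in(0,1)$ by
$$
(1-w)^{2T}=4p(1-p)=:e^{-\ell}.
$$
Since $4p(1-p)\leq\min\{15/16,6\delta\}$, we have $\ell=\Omega(L)$. Put $D(x_0)=w$ and
$D(x_i)=(1-w)/k$ for $i\geq1$. Let $h$ be the learner's output, and let
$Z=\frac1k\sum_{i=1}^ka_ih(x_i)$. The proof has three steps.

\begin{enumerate}
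\item $\Pr[h(x_0)\neq a_0]\geq3\delta/2$.

\emph{Proof.} Fix the other labels. The two possible $T$-copy states have inner product
$(1-w)^T$. By Fact~\ref{fact:helstrom}, the error probability is at least
$\frac12(1-\sqrt{1-4p(1-p)})=p$.

\item $\Pr[Z\geq2\sqrt{T/k}+t]\leq2e^{-kt^2/2}$ for all $t>0$.

\emph{Proof.} By Chebyshev's inequality, a $\Poi(2T)$ variable is at least $T$ with
probability at least $1/2$. By Eq.~(\ref{eq:coh}), it therefore suffices to prove the bound
$e^{-kt^2/2}$ for an arbitrary measurement of $\ket{\Psi_{\sqrt{2T},P}}$.

This state is a product $\bigotimes_i\sigma_{i,a_i}$. For $i\geq1$, the pure states
$\sigma_{i,\pm}$ have inner product $e^{-2TD(x_i)}$, so
$\frac12\|\sigma_{i,+}-\sigma_{i,-}\|_1\leq b:=\min\{1,2\sqrt{T/k}\}$. For
$S\subseteq\{1,\ldots,k\}$, let $O_S$ be the observable that gives the mean of
$\prod_{i\in S}h(x_i)$. Then $\|O_S\|\leq1$, and
$$
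\Ex\prod_{i\in S}a_ih(x_i)=\Tr\Big[O_S\bigotimes_{i\in S}\frac{\sigma_{i,+}-\sigma_{i,-}}2
\bigotimes_{i\notin S}\frac{\sigma_{i,+}+\sigma_{i,-}}2\Big]\leq b^{|S|}.
$$
Expanding $e^{tkZ}=\prod_i(\cosh t+a_ih(x_i)\sinh t)$ gives
$$
\Ex e^{tkZ}\leq(\cosh t+b\sinh t)^k\leq e^{k(tb+t^2/2)},
$$
where the last step is Hoeffding's lemma for a sign with mean $b$. Markov's inequality
gives the bound.

\item $T=\Omega(L)$ and $\gamma+L/T=O(\sqrt{T/d})$.

\emph{Proof.} By step~1, with probability at least $\delta/2$ the learner succeeds although
$h(x_0)\neq a_0$. In that event $(1-w)Z-w\geq\gamma$, which implies $w<1/2$ and
$Z\geq\gamma+w$. From $w<1/2$ we get $\ell=2T\ln\frac1{1-w}\leq4Tw$. Hence $T=\Omega(L)$ and
$w=\Omega(L/T)$. Step~2 now gives
$$
\gamma+w\leq2\sqrt{T/k}+\sqrt{2\ln(4/\delta)/k}=O(\sqrt{T/d}).
$$
\end{enumerate}
Step~3 yields $T=\Omega(\gamma^2d)$ and $T^3=\Omega(dL^2)$, as required.
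\end{proof}

\subsection{A matching upper bound}

\begin{theorem}\label{thm:upper}
For all $d\geq2$, $\eps\in(0,1/2)$ and $\delta\in(0,1/4]$, both bounds of
Theorem~\ref{thm:lower} are attained, up to constant factors, for the class $\F_d$.
\end{theorem}

The main work is in the next lemma, which allows arbitrary labels.

\begin{lemma}\label{lem:learner}
Let $|X|=d$, $1\leq T\leq d$ and $b=\sqrt{T/d}$. There is a learner for $\F_d$ that uses
$6T$ quantum examples and, for every $P$, outputs $h$ with
$\err_P(h)-\opt_P\leq(1-2^{-16}b)/2$, except with probability $4\exp(-2^{-25}Tb)$.
\end{lemma}

To deduce the theorem, take $T=\lceil C(\gamma^2d+d^{1/3}L^{2/3})\rceil$ for a large
constant $C$. If $T\leq d$, the lemma gives an $(\eps,\delta)$-agnostic learner with $6T$
examples. If $T>d$, then $d=O(\gamma^2d+d^{1/3}L^{2/3})$ and we use the classical learners
of Theorem~\ref{thm:known}. Their cost is within the claimed bounds, because either
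$\gamma\geq1/2$ or $1/\eps\leq4$.

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Let $R=\sqrt{Tb}$. The learner takes $\Poi(T)$ quantum examples and applies the heterodyne
measurement to every mode. From the outcomes $v_{x,y}$ it computes
$$
U=\frac1{\sqrt{2d}}\sum_{x,y}v_{x,y},\qquad W_x=\frac{v_{x,1}-v_{x,-1}}{\sqrt2}.
$$
If $|U|\geq3R$, it outputs $h(x)=\sign\mathrm{Re}(\overline UW_x)$. Otherwise it measures
$\Poi(T)$ fresh examples in the computational basis and takes the majority label at each
point, breaking ties by independent fair coins. Each Poisson variable exceeds $3T$ with
probability at most $e^{-T}$. We analyze the learner without a cap and add $2e^{-T}$ at the
end.

Let $D$ be the marginal of $P$. Put $\lambda_x=TD(x)$ and $B(x)=P(x,1)-P(x,-1)$. The linear
forms that define $U$ and the $W_x$ are orthonormal. Hence $U=e^{i\varphi}u+\zeta$ and
$W_x=e^{i\varphi}\mu_x+\zeta_x$, where $\zeta$ and the $\zeta_x$ are independent standard
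complex Gaussians, and
$$
u=\frac b{\sqrt2}\sum_{x,y}\sqrt{P(x,y)},\qquad
\mu_x=\sqrt{T/2}\,\big(\sqrt{P(x,1)}-\sqrt{P(x,-1)}\big).
$$
Call $x$ \emph{biased} if $|B(x)|\geq D(x)/4>0$. For such $x$ we have
$\mu_x^2\geq TB(x)^2/(4D(x))\geq\lambda_x/64$. Say that $h$ is \emph{wrong} at $x$ if
$h(x)\neq\sign B(x)$. Except with probability $e^{-Tb}$ we have $|\zeta|\leq R$. Condition
on $\varphi$ and on such a $\zeta$. The values $h(x)$ are then independent.

\begin{enumerate}
\item There are numbers $q_x\geq\lambda_x/128$ such that $h$ is wrong at a biased point $x$
with probability at most $\frac12e^{-q_x}$, and the points with $q_x\geq2^{-12}b$ have
$D$-weight at least $1/2$.

\emph{Proof.} First let $|U|\geq3R$. Then the angle between $U$ and $e^{i\varphi}$ is at most
$\arcsin(1/3)<\pi/4$. So $h$ is wrong at $x$ with probability at most
$\Pr[\mathcal N(0,1)\geq|\mu_x|]$. We use
$\Pr[\mathcal N(0,1)\geq t]\leq\frac12e^{-\max\{t,t^2\}/2}$, which is the usual tail bound for
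$t\geq1$ and follows from log-concavity of the tail for $t\leq1$. This allows
$q_x=\max\{\sqrt{\lambda_x},\lambda_x\}/128$. At least half the weight is on points with
$D(x)\geq1/(2d)$, and these have $\sqrt{\lambda_x}\geq b/\sqrt2$.

Now let $|U|<3R$. Then $u\leq4R$, so $Y=\sum_x\sqrt{D(x)}$ satisfies $Y^2\leq32T/b$. The
points with $\sqrt{D(x)}<1/(2Y)$ have weight at most $1/2$, and all other points have
$\lambda_x\geq b/128$. Let $f(i,j)$ be the law of the two independent Poisson label counts
at $x$. The majority is wrong with probability
$$
\tfrac12\sum_{i,j}\min\{f(i,j),f(j,i)\}\leq\tfrac12\sum_{i,j}\sqrt{f(i,j)f(j,i)}
=\tfrac12e^{-2\mu_x^2}.
$$
This allows $q_x=\lambda_x/32$.

\item Let $\xi_x=\lambda_x-2T|B(x)|\cdot1_{[h\text{ is wrong at }x]}$ and $\theta=2^{-9}$. Then
$\Ex\exp(-\theta\sum_x\xi_x)\leq\exp(-2^{-15}\theta Tb)$.

\emph{Proof.} Put $a=\theta\lambda_x\leq q_x/4$. If $x$ is not biased, then
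$\xi_x\geq\lambda_x/2$, so $\Ex e^{-\theta\xi_x}\leq e^{-a/2}$. If $x$ is biased, then
$\xi_x\geq-\lambda_x$, and
$$
\Ex e^{-\theta\xi_x}\leq e^{-a}\big(1+\tfrac12e^{-q_x}(e^{2a}-1)\big)
\leq e^{-a}\big(1+ae^{2a-q_x}\big)\leq\exp\big(-a(1-e^{-q_x/2})\big).
$$
All these bounds are at most $1$. When $q_x\geq2^{-12}b$ they are at most
$\exp(-2^{-14}ab)$. Multiply over $x$ and use step~1.
\end{enumerate}
By Markov's inequality, $\sum_x\xi_x\geq2^{-16}Tb$ except with probability
$\exp(-2^{-25}Tb)$. Since $\sum_x\xi_x=T\big(1-2(\err_P(h)-\opt_P)\big)$, the lemma follows.
\end{proof}

\subsection{A quadratic separation}

\begin{corollary}\label{cor:sep}
Let $\delta=1/4$ and $d^{-1/3}\leq\gamma\leq1/2$. The quantum PAC sample complexity of $\F_d$
is $\Theta(\gamma^2d)$. Every classical PAC learner for $\F_d$ needs at least $\gamma d$
labeled examples, even if it knows $D$.
\end{corollary}

\begin{proof}
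The quantum bound follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the
classical bound, let $D$ and the target be uniform. With fewer than $\gamma d$ labeled
examples, the seen points contribute less than $\gamma$ to the correlation. The contribution
of the unseen points is symmetric about $0$. So the learner succeeds with probability at
most $1/2$.
\end{proof}

\section{Bounds for every concept class by simulation}\label{sec:sim}

We now compare quantum and classical learners for one arbitrary class.

\begin{theorem}\label{thm:sim}
Let $\C$ have VC dimension at least $2$, and let $\eps\in(0,1/2)$. Suppose $\C$ has an
$(\eps,1/4)$-PAC quantum learner with $T$ examples, and let $g=1+\min\{1/\gamma,T\}$. Then
$\C$ has classical $(\eps,1/4)$-PAC learners that use
\begin{enumerate}
\item[(a)] $O(Tg\log g)$ labeled examples and $O(Tg^2\log(Tg))$ unlabeled examples;
\item[(b)] $O(Tg^{3/2}\sqrt{\log g})$ labeled examples and no unlabeled examples.
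\end{enumerate}
In (a), no unlabeled examples are needed if $D$ is promised to be uniform on its (unknown)
support.
\end{theorem}

Throughout the range of Corollary~\ref{cor:sep} we have $g=\Theta(1/\gamma)$, and
$\Omega(Tg)$ labels are necessary. So the number of labels in~(a) is optimal up to the factor
$\log g$.

For the rest of this section, fix the quantum learner and put
\begin{equation}\label{eq:params}
\beta=\max\Big\{\gamma,\frac1{64T}\Big\},\qquad\alpha=\frac\beta{40},\qquad
s=\frac{16T}{\alpha^2},\qquad\lambda_x=sD(x).
\end{equation}
Then $1/\beta=\Theta(g)$ and $1/\beta^2=O(T/\beta)$. We may assume that $\beta$ is below a
sufficiently small absolute constant, which also makes $T$ large. Indeed, otherwise
$\gamma=\Omega(1)$ or $T=O(1)$. In both cases Theorem~\ref{thm:lower} gives $d/\eps=O(T)$, and
Theorem~\ref{thm:known} finishes the proof.

\subsection{Running the learner on a random subsample}

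We first show that the learner reaches correlation $\beta$ even if it only promises $\gamma$.

\begin{lemma}\label{lem:free}
For every $c\in\C$ and every $D$, the quantum learner outputs $h$ with $\cor_D(h)\geq\beta$
with probability at least $1/5$.
\end{lemma}

\begin{proof}
Only the case $\beta=1/(64T)$ needs proof. Let $D_z$ be the mixture of $D$, with weight
$1-\beta$, and the point $z$, with weight $\beta$. The example states for $D$ and $D_z$ have
inner product at least $\sqrt{1-\beta}$. So their $T$-th tensor powers have trace distance at
most $\sqrt{T\beta}=1/8$. Run the learner under $D$, and draw $z\sim D$ independently. Then
$\Pr[\cor_{D_z}(h)>0]\geq3/4-1/8=5/8$.

If $\cor_D(h)<\beta$, then $\cor_{D_z}(h)>0$ requires $h(z)=c(z)$. That has probability at
most $(1+\beta)/2\leq65/128$. So $\pi=\Pr[\cor_D(h)\geq\beta]$ satisfies
$\pi+(1-\pi)\frac{65}{128}\geq\frac58$, which gives $\pi>1/5$.
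\end{proof}

Let $\Phi_x(j)$ be the pure state of the two modes belonging to $x$ in which mode $(x,c(x))$
is $\ket{\coh(\alpha\sqrt j)}$ and the other mode is $\ket0$. Note that $\Phi_x(0)$ does not
depend on $c$. By Fact~\ref{fact:helstrom},
\begin{equation}\label{eq:step}
\|\Phi_x(j+1)-\Phi_x(j)\|_1\leq2\alpha\qquad\text{for all integers }j\geq0.
\end{equation}
Let $\{E_h\}$ be the following measurement on all the modes. Measure the total count. If it is
at least $T$, run the quantum learner on $T$ of the resulting registers, and otherwise output
a fixed hypothesis. This measurement depends on neither $c$ nor $D$. Call a hypothesis
\emph{good} if $\cor_D(h)\geq10\alpha$.

\begin{lemma}\label{lem:subsample}
Let the $k_x$ be independent with mean $\lambda_x$, and either all Poisson or all Bernoulli.
Let $\rho_x=\Ex\,\Phi_x(k_x)$ and $\rho=\bigotimes_x\rho_x$. Then the measurement $\{E_h\}$
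on $\rho$ gives a good hypothesis with probability at least $1/8$.
\end{lemma}

\begin{proof}
Draw $k$, and measure $\bigotimes_x\Phi_x(k_x)$ to get $h$. By Chebyshev's inequality,
$|k|=\sum_xk_x\geq s/2$ with probability at least $0.99$. In that case Eq.~(\ref{eq:coh})
shows that we get $\Poi(\alpha^2|k|)$ quantum examples for the distribution $k/|k|$. The mean
is at least $8T$, so there are fewer than $T$ with probability at most
$e^{-8T}(8e)^T\leq0.01$. By Lemma~\ref{lem:free}, with probability at least $0.19$,
$$
\sum_xk_xc(x)h(x)\geq\beta s/2.
$$
It remains to bound $G=\sum_x(k_x-\lambda_x)c(x)h(x)$. Let
$\Xi_x=\Ex[(k_x-\lambda_x)\Phi_x(k_x)]$. In the Poisson case
$\Xi_x=\lambda_x\Ex[\Phi_x(k_x+1)-\Phi_x(k_x)]$, and in the Bernoulli case
$\Xi_x=\lambda_x(1-\lambda_x)(\Phi_x(1)-\Phi_x(0))$. So $\|\Xi_x\|_1\leq2\alpha\lambda_x$ by
Eq.~(\ref{eq:step}).

For $x\neq x'$, the $(x,x')$-term of $\Ex G^2$ is the trace of an observable of norm at most
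$1$ against $\Xi_x\otimes\Xi_{x'}\otimes\bigotimes_{z\neq x,x'}\rho_z$. It is therefore at most
$4\alpha^2\lambda_x\lambda_{x'}$. The terms with $x=x'$ sum to at most $s$. Hence
$\Ex G^2\leq s+4\alpha^2s^2\leq5\alpha^2s^2$, and $\Pr[|G|\geq\beta s/4]\leq0.05$. With
probability at least $0.14$ we thus have $\cor_D(h)\geq\beta/4=10\alpha$.
\end{proof}

\subsection{Estimating the state from classical examples}

In this subsection assume that $\lambda_x\leq1/2$ for all $x$, and take the $k_x$ to be
Bernoulli. With $\Delta_x=\Phi_x(1)-\Phi_x(0)$ we have $\rho_x=\Phi_x(0)+\lambda_x\Delta_x$.
Draw $\Poi(ps)$ classical examples, and let $N_x$ be the number of occurrences of $x$. The
$N_x\sim\Poi(p\lambda_x)$ are independent. Define
$$
\widehat\rho=\bigotimes_x\Big(\Phi_x(0)+\frac{N_x}p\Delta_x\Big).
$$
This operator can be computed from the examples, because $\Delta_x$ is needed only when
$N_x>0$. Clearly $\Ex\widehat\rho=\rho$. Its trace norm can be exponentially large. The next
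theorem shows that it still behaves well on each fixed observable.

\begin{theorem}\label{thm:moments}
Let $r\geq4$ be even, and suppose $p=18r\alpha\leq2^{-r}$. For every bounded Hermitian $O$,
$$
\Ex\big(\Tr O\widehat\rho\big)^2\leq\Tr(\rho O^2)\qquad\text{and}\qquad
\Ex\big(\Tr O\widehat\rho\big)^r\leq\|O\|^r.
$$
\end{theorem}

\begin{proof}
Below, $S$ and $J$ range over subsets of the support of $D$. Let $\xi_x=N_x/p-\lambda_x$, which
has mean $0$ and variance $\lambda_x/p$. Then
$$
\Tr O\widehat\rho=\sum_Sa(S)\prod_{x\in S}\xi_x,\qquad
a(S)=\Tr\Big[O\bigotimes_{x\in S}\Delta_x\bigotimes_{x\notin S}\rho_x\Big].
$$
We first bound the coefficients $a(S)$, and then compare the $\xi_x$ with random signs. Put
$\omega_x=\lambda_x/(3\alpha)$.

\begin{claim}\label{claim:bessel}
$\sum_Sa(S)^2\prod_{x\in S}\omega_x\leq\Tr(\rho O^2)$.
\end{claim}

\begin{proof}
Fix $x$ and drop the subscript. Let $b=1-e^{-\alpha^2}\leq\alpha^2$. On its two-dimensional
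support, $\rho_x$ has eigenvalues $\nu_0\geq\nu_1$ with $\nu_0\nu_1=\lambda(1-\lambda)b$. In
particular $\nu_1\leq2\lambda b$. Let $Y_x=\rho_x^{-1/4}\Delta\rho_x^{-1/4}$ on this support.
In the eigenbasis,
$$
\|Y_x\|_F^2=\sum_{i,j\in\{0,1\}}\frac{|\Delta_{ij}|^2}{\sqrt{\nu_i\nu_j}}.
$$
Since $\|\Delta\|_F^2=2b$, the terms with $i\neq j$ contribute at most
$2\sqrt{b/(\lambda(1-\lambda))}\leq2\alpha/\lambda$. Since $\Tr\Delta=0$ and
$-\rho_x/\lambda\preceq\Delta\preceq\rho_x/\lambda$, we have
$|\Delta_{00}|=|\Delta_{11}|\leq\nu_1/\lambda$. So the terms with $i=j$ contribute at most
$2\nu_1/\lambda^2\leq4\alpha^2/\lambda\leq\alpha/\lambda$. Altogether
$\|Y_x\|_F^2\leq1/\omega_x$.

In the Frobenius inner product, $\rho_x^{1/2}$ is a unit vector, and it is orthogonal to $Y_x$
because $\Tr\Delta=0$. Hence the operators
$Y_S=\bigotimes_{x\in S}Y_x\bigotimes_{x\notin S}\rho_x^{1/2}$ are pairwise orthogonal, with
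$\|Y_S\|_F^2\leq\prod_{x\in S}\omega_x^{-1}$. The inner product of $Y_S$ with
$\rho^{1/4}O\rho^{1/4}$ is $a(S)$. By Bessel's inequality and then Cauchy--Schwarz, the sum in
the claim is at most
$$
\|\rho^{1/4}O\rho^{1/4}\|_F^2=\Tr(\rho^{1/2}O\rho^{1/2}O)\leq\Tr(\rho O^2).\qedhere
$$
\end{proof}

Since $\lambda_x/p\leq\omega_x$, the claim gives the bound on the second moment. For the $r$-th
moment, assume $\|O\|\leq1$ and define
$$
A_J=\sum_{S:\,S\cap J=\emptyset}a(J\cup S)^2\prod_{x\in S}\frac{\omega_x}2.
$$
Multiply $O$ by $\bigotimes_{x\in J}\Delta_x$ and trace out the modes of $J$. By
Eq.~(\ref{eq:step}), this leaves a Hermitian operator of norm at most $(2\alpha)^{|J|}$.
Applying Claim~\ref{claim:bessel} to it on the remaining modes gives
\begin{equation}\label{eq:AJ}
A_J\leq(2\alpha)^{2|J|}.
\end{equation}

\begin{claim}\label{claim:replace}
Let $\sigma_x^2=3\lambda_x/p$ and $m_x=2r^r\lambda_xp^{1-r}$, and let $\eta$ be a uniform sign.
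For all real $u,v$,
$$
\Ex(u+v\xi_x)^r\leq\Ex(u+v\sigma_x\eta)^r+m_xv^r.
$$
\end{claim}

\begin{proof}
Let $\mu=p\lambda_x\leq2^{-r}$. Using $j\leq2^{j-1}$,
$$
\Ex(N_x-\mu)^r\leq\mu+\sum_{j\geq1}\frac{\mu^j\,2^{r(j-1)}}{j!}\leq3\mu,
$$
so $\Ex\xi_x^r\leq3\lambda_xp^{1-r}$. By Taylor's theorem,
$(u+t)^r\leq u^r+ru^{r-1}t+\binom r2t^2(|u|+|t|)^{r-2}$. Distinguishing whether or not
$|t|\leq|u|/(r-2)$ shows that $(|u|+|t|)^{r-2}\leq e\,u^{r-2}+(r-1)^{r-2}t^{r-2}$. Put
$t=v\xi_x$ and take expectations:
$$
\Ex(u+v\xi_x)^r\leq u^r+\binom r2\sigma_x^2u^{r-2}v^2+m_xv^r.
$$
The first two terms occur in the expansion of $\Ex(u+v\sigma_x\eta)^r$, whose other terms are
nonnegative.
\end{proof}

Apply Claim~\ref{claim:replace} to one variable at a time. Then use Fact~\ref{fact:bonami},
noting that $(r-1)\sigma_x^2\leq\omega_x/2$. This gives
$$
\Ex\big(\Tr O\widehat\rho\big)^r
\leq\sum_J\prod_{x\in J}m_x\cdot
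\Ex\Big(\sum_{S:\,S\cap J=\emptyset}a(J\cup S)\prod_{x\in S}\sigma_x\eta_x\Big)^r
\leq\sum_J\prod_{x\in J}m_x\cdot A_J^{r/2}.
$$
By Eq.~(\ref{eq:AJ}), $A_J^{r/2}\leq(2\alpha)^{(r-2)|J|}A_J$. Also
$m_x(2\alpha)^{r-2}=2r^29^{2-r}\lambda_x/p\leq\omega_x/2$. Therefore
$$
\Ex\big(\Tr O\widehat\rho\big)^r\leq\sum_JA_J\prod_{x\in J}\frac{\omega_x}2
=\sum_Sa(S)^2\prod_{x\in S}\omega_x\leq1.
$$
The equality holds because a set $S$ splits into two disjoint parts in $2^{|S|}$ ways. The
last inequality is Claim~\ref{claim:bessel}.
\end{proof}

\subsection{Near-optimal simulation}

We first treat distributions without heavy points.

\begin{lemma}\label{lem:light}
There is a classical algorithm with $O(T\beta^{-1}\log(1/\beta))$ labeled examples that achieves
$\cor_D(h)\geq\alpha/128$ with constant probability, for every $c\in\C$ and every $D$ with
$\max_xD(x)\leq1/(2s)$.
\end{lemma}

\begin{proof}
Let $r$ be the least even integer with $2^r\geq\alpha^{-1/2}$, and let $p=18r\alpha$. For small
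$\alpha$ we have $r\geq4$ and $p2^r\leq72r\sqrt\alpha\leq1$, so Theorem~\ref{thm:moments} applies.

Form $\widehat\rho$ from $\Poi(ps)$ examples, where $ps=O(Tr/\alpha)$. Draw another
$\lceil400/\alpha^2\rceil$ examples, and let $\widetilde\cor(h)$ be the empirical correlation of
$h$ on these. Put $w(h)=5\alpha/\widetilde\cor(h)$ if $\widetilde\cor(h)\geq5\alpha$, and
$w(h)=0$ otherwise. Define
$$
\phi(x)=\sum_hw(h)h(x)\Tr(E_h\widehat\rho),
$$
and let $\bar\phi$ be $\phi$ clipped to $[-8,8]$. The output has independent random values with
means $\bar\phi(x)/8$. We analyze it in three steps.

\begin{enumerate}
\item $\Pr[\cor_D(\phi)\geq\alpha/4]\geq1/500$.

\emph{Proof.} Let $f(h)=w(h)\cor_D(h)$. Then
$$
f(h)=5\alpha\cdot1_{[w(h)>0]}+w(h)\big(\cor_D(h)-\widetilde\cor(h)\big).
$$
Since $0\leq w\leq1$, the last term has second moment at most $(\alpha/20)^2$ for each $h$. By
Chebyshev's inequality, a good $h$ has $w(h)>0$ with probability at least $1-10^{-4}$. Draw $h$
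with probability $\Tr(E_h\rho)$, independently of the examples. Lemma~\ref{lem:subsample} gives
$\Ex f(h)\geq\alpha/2$, and the display gives $\Ex f(h)^2\leq26\alpha^2$.

Now $Z=\cor_D(\phi)$ equals $\Tr O\widehat\rho$ for $O=\sum_hf(h)E_h$. This $O$ is independent of
$\widehat\rho$, and $O^2\preceq\sum_hf(h)^2E_h$. So $\Ex Z\geq\alpha/2$, and
$\Ex Z^2\leq26\alpha^2$ by Theorem~\ref{thm:moments}. The bound follows from
$\Ex Z\leq\alpha/4+\sqrt{\Ex Z^2\cdot\Pr[Z\geq\alpha/4]}$.

\item $\Pr[\cor_D(\bar\phi)\geq\alpha/8]\geq1/1000$.

\emph{Proof.} The observable $\sum_hw(h)h(x)E_h$ has norm at most $1$. So $\Ex\phi(x)^r\leq1$ by
Theorem~\ref{thm:moments}, and $\Ex|\phi(x)-\bar\phi(x)|\leq8^{1-r}\leq8\alpha^{3/2}$. By Markov's
inequality, clipping changes the correlation by more than $\alpha/8$ with probability at most
$64\sqrt\alpha\leq1/1000$.

\item If $\cor_D(\bar\phi)\geq\alpha/8$, the output has correlation at least $\alpha/128$ with
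probability at least $1/2$.

\emph{Proof.} Its correlation has mean at least $\alpha/64$ and variance at most
$\sum_xD(x)^2\leq1/(2s)=\alpha^2/(32T)$. By Chebyshev's inequality, the failure probability is at
most $512/T\leq1/2$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a)]
Let $K$ be the constant that Claim~\ref{claim:boost} gives for Lemma~\ref{lem:light}, and let
$s'=4Ks$. Draw $\lceil8s'\ln(100s')\rceil$ unlabeled examples, and let $A$ be the set of points
with empirical frequency at least $1/(2s')$. Then $|A|\leq2s'$. By the Chernoff and union bounds,
with probability $0.99$ the set $A$ contains every point of weight at least $1/s'$. Assume that it
does.

Suppose $D(A)\leq1/2$, and let $D_0$ be $D$ conditioned on the complement of $A$. We can sample
from $D_0$ by rejection. Every $D'\leq KD_0$ has all weights at most $1/(2s)$. So
Lemma~\ref{lem:light} and Claim~\ref{claim:boost} give $h$ with $\cor_{D_0}(h)\geq4\beta$, with
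probability $0.98$. Replace $h$ on $A$ by the constant $+1$ or by the constant $-1$. One of these
two hypotheses has correlation at least $2\beta$ under $D$.

Suppose instead that $D(A)>1/2$. Then the points with $D(x)\geq1/(8s')$ have total weight at least
$1/4$. So Claim~\ref{claim:mem} applies with $n=256\beta s'=O(T/\beta)$, and again one of two
hypotheses has correlation at least $2\beta$.

The learner runs both procedures and validates the four candidates. With probability at least $3/4$
it gets correlation at least $\beta\geq\gamma$. It uses $O(T\beta^{-1}\log(1/\beta))$ labeled
examples.

If $D$ is uniform on its support, run the same learner with $A=\emptyset$. The first procedure works
if the support has more than $s'$ points, and the second works otherwise.
\end{proof}

\subsection{Simulation without unlabeled examples}

When heavy points cannot be removed, we apply Lemma~\ref{lem:subsample} with Poisson $k_x$. We show
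that either memorization succeeds, or $\rho$ is close enough to a classical state that a short list
of candidate hypotheses can be generated from classical examples.

Let $\diag\rho$ be the diagonal part of $\rho$ in the number basis. Let
$$
\Gamma(\rho)=S(\rho\,\|\diag\rho)=S(\diag\rho)-S(\rho)
$$
be the relative entropy of coherence~\cite{BCP14}, where $S(\cdot)$ is the von Neumann entropy. It
is additive under tensor products, and it is convex by joint convexity of relative entropy. Put
$\ell=\ln(1/\alpha)$ and $b=1-e^{-\alpha^2}$.

\begin{lemma}\label{lem:coherence}
$\Gamma(\rho)=O\big(T\ell\,\big(\alpha^2+\sum_xD(x)\min\{1,\lambda_x\}\big)\big)$.
\end{lemma}

\begin{proof}
Since $\alpha^2\lambda_x=16TD(x)$, it suffices to show that
$\Gamma(\rho_x)=O\big(\alpha^2\ell\lambda(\alpha^2+\min\{1,\lambda\})\big)$ for
$\lambda=\lambda_x$. By convexity, we may treat the cases $k_x\geq2$ and $k_x\leq1$ separately.

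The distribution $\Poi(\alpha^2)$ has entropy $O(\alpha^2\ell)$, and so does its conditioning on
being positive. The number $\Gamma(\Phi_x(j))$ is the entropy of a sum of $j$ independent
$\Poi(\alpha^2)$ variables, so it is $O(j\alpha^2\ell)$. Since
$\Ex[k_x1_{[k_x\geq2]}]=\lambda(1-e^{-\lambda})$, the case $k_x\geq2$ contributes
$O(\alpha^2\ell\lambda\min\{1,\lambda\})$.

Given $k_x\leq1$, the state is $\sigma=(1-t)\Phi_x(0)+t\Phi_x(1)$, where
$t=\lambda/(1+\lambda)\leq\min\{1,\lambda\}$. Let $H$ be the binary entropy. Then
$S(\diag\sigma)=H(tb)+O(tb\alpha^2\ell)$. The two nonzero eigenvalues of $\sigma$ have product
$t(1-t)b$, so $S(\sigma)\geq H(t(1-t)b)$. Since $H$ is subadditive,
$$
\Gamma(\sigma)\leq H(t^2b)+O(t\alpha^4\ell)
\leq t^2\alpha^2\big(1+2\ell+2\ln(1/t)\big)+O(t\alpha^4\ell).
$$
Finally $t\ln(1/t)\leq2t\ell+\alpha^2$, so $\Gamma(\sigma)=O(\alpha^2\ell t(t+\alpha^2))$.
\end{proof}

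\begin{lemma}\label{lem:list}
Given a bound $I\geq\Gamma(\rho)$, a classical algorithm with $O(T+(I+1)/\alpha^2)$ examples
achieves correlation $5\alpha$ with constant probability.
\end{lemma}

\begin{proof}
We can sample a number state $\ket j$ from $\diag\rho$ classically. Indeed, the count in mode
$(x,c(x))$ is a sum of $k_x$ independent $\Poi(\alpha^2)$ variables, of which $\Poi(b\lambda_x)$
are nonzero. So we draw $\Poi(bs)$ examples, where $bs\leq16T$. We give each example an independent
multiplicity from $\Poi(\alpha^2)$ conditioned on being positive.

Let $F=\sum_{h\text{ good}}E_h$, so that $\Tr(F\rho)\geq1/8$ by Lemma~\ref{lem:subsample}. Let
$\tau=e^{-32(I+1)}$, and let $\Pi$ project onto the number states with $\bra jF\ket j<\tau$. We claim
that $\Tr((\mathrm{Id}-\Pi)\rho)\geq1/32$. If not, the triangle inequality for
$\|F^{1/2}\rho^{1/2}\|_F$ gives
$$
\sqrt{\Tr(\Pi F\Pi\rho)}\geq\sqrt{1/8}-\sqrt{1/32}=\sqrt{1/32}.
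$$
On the other hand, $\Tr(\Pi F\Pi\diag\rho)\leq\tau$. Monotonicity of relative entropy under the
measurement $\{\Pi F\Pi,\mathrm{Id}-\Pi F\Pi\}$ then gives
$\Gamma(\rho)\geq\frac1{32}\ln(1/\tau)-\ln2>I$, a contradiction.

So with probability at least $1/32$, the sampled state satisfies $\bra jF\ket j\geq\tau$. Draw
$\lceil1/\tau\rceil$ hypotheses independently from the distribution $\bra jE_h\ket j$. This needs no
further examples, and the list contains a good hypothesis with probability at least $1-1/e$.
Validate the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(b)]
Let $n=T\beta^{-3/2}\sqrt\ell$, so that $100/\beta\leq n\leq s$. If
$\sum_xD(x)\min\{1,nD(x)\}\geq8\beta$, then Claim~\ref{claim:mem} applies. Otherwise
$\sum_xD(x)\min\{1,\lambda_x\}\leq8\beta s/n$. Lemma~\ref{lem:coherence} then bounds $\Gamma(\rho)$
by a known number $I=O(T\ell(\alpha^2+\beta s/n))$. Lemma~\ref{lem:list} applies, and uses
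$$
O\Big(T\ell+\frac{T^2\ell}{\beta^3n}+\frac1{\beta^2}\Big)=O(n)
$$
examples. Run both procedures and output one of their three hypotheses at random. For every $D$,
this achieves correlation $5\alpha=\beta/8$ with constant probability. Claim~\ref{claim:boost}
raises the correlation above $\gamma$, with probability $0.99$, using $O(n)$ examples.
\end{proof}

\section{Conclusion}\label{sec:concl}

The quantum VC lower bound is now known up to constant factors at every error rate below $1/2$. It
agrees with the classical bound for small error. Near error $1/2$, quantum examples give a polynomial
saving without any assumption on the distribution. Counted in labeled examples, that saving is at most
quadratic for every class, up to a logarithm. Three questions remain.
\begin{itemize}
\item Can the unlabeled examples be removed from Theorem~\ref{thm:sim}(a)? Without them we only know
that the optimal exponent of $g$ lies between $1$ and $3/2$.
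\item Is the factor $\log g$ in Theorem~\ref{thm:sim}(a) necessary? It comes from the order of the
moment used for clipping.
\item Does Theorem~\ref{thm:sim} have an analogue for agnostic learning?
\end{itemize}

\end{document}
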